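\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand*{\vec}{\boldsymbol}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\ND}{\mathcal N_{\mathrm D}}
\newcommand{\NF}{\mathcal N_{\mathrm F}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\Zin}[1]{Z_{#1}^{\mathrm{in}}}
\newcommand{\Zout}[1]{Z_{#1}^{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}

\title{Shear locking in beam network models}
\author{Claude}
\date{Autonomous unpublished manuscript}

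\begin{document}

\begin{abstract}
Fiber materials and lattices are often simulated as networks of Timoshenko beams, using exactly integrated finite elements of equal degree for displacement and rotation. This article asks which nodal deformations such a method retains when the beams become slender, and relates the question to combinatorial rigidity. Linear elements turn the network into a molecular framework, on any mesh. One quadratic element per edge turns it into a system of bodies pinned at the edge midpoints. For generic node positions, we determine the exact number of retained modes for linear elements, and for quadratic elements in the in-plane problem of any flat network. For the quadratic out-of-plane problem we do so if the graph can be drawn without crossings in a disc, with its supports on the boundary. The in-plane formula follows from an extension of the Lov\'asz--Yemini theorem to arbitrary rational linear constraints on the angular velocities of the bars. It implies that one quadratic element per edge retains no in-plane mode of a generic flat $4$-connected network with at least two clamped nodes; $3$-connectivity does not suffice. For quadratic elements in space we give a completely locked example, but no general formula.
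\end{abstract}

\maketitle

\section{Introduction}

Paper, foams, and perforated metal sheets consist of thin members that meet at stiff joints. A convenient model of such a material places a Timoshenko beam on each edge of a graph. G\"ortz, Hauck, M{\aa}lqvist, Rupp, and Swoboda \cite{GHMRS} discretize this model with continuous elements of degree $p$ for both displacement and rotation, and prove optimal error estimates for fixed coefficients. Since realistic networks have millions of edges, it is attractive to use a low degree and a single element per edge.

The constants in these estimates grow when the beams become slender. In that limit the shear and axial strains are forced to vanish, and the discrete space may contain too few functions with this property. This effect is called locking \cite{BS92}. It is well understood for a single beam: linear elements lock, while higher degrees converge uniformly in the thickness, at a reduced order \cite{Arn81,Li90}. Mixed formulations remove the defect, also for polygonal rods \cite{Arn81,Cha97}, and a hybridized method for networks is analyzed in \cite{HMR}. On a network, however, the constraints of different beams interact around cycles. Even the exact model is soft under nodal forces only if the pin-jointed truss with the same graph has a mechanism \cite{DAF01}. We therefore ask: \emph{which nodal deformations of a network survive locking, and can their number be read from the graph?} The customary tool, comparing the numbers of unknowns and constraints \cite{MH78}, gives only a lower bound. We shall see that it can miss a number of modes proportional to the size of the network.

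Combinatorial rigidity replaces such counts by exact formulas for generic geometries; see \cite{Whi96}, which also describes a related connection with bivariate splines. For bar frameworks in the plane, the formula is due to Lov\'asz and Yemini \cite{LY82}. For molecular frameworks, that is, bodies joined by concurrent hinges, it is due to Katoh and Tanigawa \cite{KT11}, following the planar result of Jackson and Jord\'an \cite{JJ08}. The bar framework problem in space was settled only in recent preprints \cite{Gra26,Alg26}. Angle constraints have been studied for generic point--line frameworks \cite{JO16} and for edges of unconstrained length \cite{DGN24}, and counting algorithms are applied to frictional disc packings in \cite{HQFS16}.

In this article we first identify the constraints that each element imposes in the limit. For linear elements they are those of a molecular framework, so the answer follows from \cite{JJ08,KT11}. Quadratic elements need new results. In the plane, they require each bar to turn with the mean of the rotations at its ends, as if the nodes were meshing gear wheels. Our main result, Theorem~\ref{thm:gears}, gives the number of motions of a generic bar framework in the plane under \emph{any} rational linear constraints on the angular velocities of its bars. We are not aware of an earlier formula of this kind; the case without constraints is that of \cite{LY82}. It yields the number of surviving in-plane modes, a deterministic polynomial-time algorithm, and a sharp connectivity threshold. The out-of-plane constraints turn out to be those of Kalai's hyperconnectivity matroid \cite{Kal85}. There we extend the independence of planar graphs \cite{Nev07} to graphs with any number of clamped boundary nodes, in analogy with the block-and-hole theorem for bar frameworks \cite{CKP17}.

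\subsection*{Outline}
Section~\ref{sec:model} introduces the model and its slender limit. Section~\ref{sec:disc} derives the discrete constraints and treats linear elements. Quadratic elements are the subject of Section~\ref{sec:quad}. Three structures are examined in Section~\ref{sec:ex}, and Section~\ref{sec:concl} lists what remains open.

\section{Slender beam network problems}\label{sec:model}

\subsection{Stationary elasticity}
Let $\cG=(\cN,\cE)$ be a connected simple graph whose nodes $i$ have distinct positions $\vec x_i\in\R^3$. An edge $e=ij$, oriented from $i$ to $j$, is a straight beam with edge vector $\vec d_e\coloneqq\vec x_j-\vec x_i$ and unit tangent $\vec t$. Beams interact only at common nodes. The nodes of a non-empty set $\ND$ are clamped, and the set $\NF$ of free nodes has $n\ge1$ elements. Let $\vec V$ be the space of continuous, edgewise $H^1$ vector fields on the network $\Sigma$ that vanish on $\ND$.

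For a pair $U=(\vec u,\vec r)\in\vec V\times\vec V$ of displacement and rotation, put $\vec\gamma(U)\coloneqq\vec u'+\vec t\times\vec r$. If the cross-sections are scaled by $\varepsilon\in(0,1]$, then axial and shear stiffness scale like $\varepsilon^2$, and bending and torsional stiffness like $\varepsilon^4$. After division by $\varepsilon^4$, the symmetric bilinear form of \cite{GHMRS} is given by
\[
a_\varepsilon(U,U)\coloneqq\int_\Sigma \varepsilon^{-2}\vec B\vec\gamma(U)\cdot\vec\gamma(U)+\vec C\vec r'\cdot\vec r'\,\mathrm ds .
\]
The matrix fields $\vec B,\vec C$ are symmetric, bounded, and uniformly positive definite. The form $a_1$ is coercive \cite[Lem.~2.1]{GHMRS}.

Let $\tr U\in\R^{6n}$ collect the values $(\vec u_i,\vec r_i)$ at the free nodes, and let $\ell\in\R^{6n}$ be a vector of nodal forces and moments. For a closed subspace $W\subset\vec V\times\vec V$, we seek $U_\varepsilon\in W$ such that
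\begin{equation}\label{eq:weak}
a_\varepsilon(U_\varepsilon,\Psi)=\ell\cdot\tr\Psi,\qquad\forall\,\Psi\in W.
\end{equation}
The map $\ell\mapsto\tr U_\varepsilon$ is symmetric and positive semidefinite. It is called the \emph{flexibility matrix} of $W$.

\subsection{Slender limit}
The following lemma is a standard penalty argument.

\begin{lemma}[Limit of the flexibility matrix]\label{lem:limit}
Let $K\coloneqq\{U\in W:\vec\gamma(U)=0\}$. As $\varepsilon\to0$, the flexibility matrix of $W$ converges to a matrix with range $\tr K$.
\end{lemma}

\begin{proof}
Let $U_0$ solve \eqref{eq:weak} with $K$ in place of $W$; it does not depend on $\varepsilon$. Since $a_\varepsilon\ge a_1$, the family $U_\varepsilon$ is bounded, and $\|\vec\gamma(U_\varepsilon)\|_{L^2}=O(\varepsilon)$. Every weak accumulation point thus lies in $K$, and testing with $K$ shows that it equals $U_0$. Hence $\tr U_\varepsilon\to\tr U_0$. Finally, $\ell\cdot\tr U_0=a_1(U_0,U_0)$ vanishes exactly when $\ell\perp\tr K$. The symmetric limit matrix therefore has kernel $(\tr K)^\perp$.
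\end{proof}

\section{Discretization}\label{sec:disc}

Divide each edge into one or more elements, and let $\vec V_h\subset\vec V$ consist of the piecewise polynomials of degree at most $p$. All integrals are evaluated exactly. We write $\cF^\varepsilon$ and $\cF_h^\varepsilon$ for the flexibility matrices of $\vec V\times\vec V$ and $\vec V_h\times\vec V_h$.

\subsection{Nodal constraints}

\begin{theorem}[Three types of edges]\label{thm:nodal}
The range of $\lim_{\varepsilon\to0}\cF_h^\varepsilon$ consists of the nodal values, zero on $\ND$, that satisfy on each edge $e=ij$
\begin{subequations}
\begin{alignat}{2}
\vec u_j-\vec u_i&=\vec r_i\times\vec d_e=\vec r_j\times\vec d_e&\quad&\text{if $p=1$},\label{eq:Z1}\\
\vec u_j-\vec u_i&=\tfrac12(\vec r_i+\vec r_j)\times\vec d_e&&\text{if $p=2$ and $e$ is one element},\label{eq:Z2}\\
(\vec u_j-\vec u_i)\cdot\vec d_e&=0&&\text{otherwise}.\label{eq:Z3}
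\end{alignat}
\end{subequations}
The range of $\lim_{\varepsilon\to0}\cF^\varepsilon$ is described by \eqref{eq:Z3} on all edges.
\end{theorem}

\begin{proof}
We compute $\tr K$ edge by edge. The condition $\vec\gamma=0$ reads $\vec u'=\vec q$ with $\vec q\coloneqq\vec r\times\vec t$, and it leaves $\vec t\cdot\vec r$ unrestricted. In the discrete case, the admissible $\vec q$ are exactly the continuous piecewise polynomials of degree at most $p-1$ with values in $\vec t^\perp$. Given nodal values are attained if and only if some admissible $\vec q$ has end values $\vec r_i\times\vec t$ and $\vec r_j\times\vec t$, and integral $\vec u_j-\vec u_i$. In the first case $\vec q$ is constant, and in the second it is affine. In all other cases we can add a hat function or a quadratic bubble, so the integral is arbitrary in $\vec t^\perp$.
\end{proof}

Let $Z_1\subset Z_2\subset Z_3$ be the spaces obtained by imposing \eqref{eq:Z1}, \eqref{eq:Z2}, or \eqref{eq:Z3} on all edges. We call their elements \emph{modes}. The modes in $Z_3$ are the mechanisms of the pin-jointed truss, combined with arbitrary nodal rotations. By Galerkin orthogonality, the squared relative error of the discrete solution in the energy norm is
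\begin{equation}\label{eq:err}
1-\frac{\ell\cdot\cF_h^\varepsilon\ell}{\ell\cdot\cF^\varepsilon\ell}.
\end{equation}
If the discrete limit has range $Z_p$ with $p\in\{1,2\}$, this error tends to one for every load that is orthogonal to $Z_p$ but not to $Z_3$. If $Z_p=\{0\}$, then $\cF_h^\varepsilon\to0$, and we say that the method \emph{locks completely}. In contrast, edges of the third type admit an elementary bound that is uniform over all networks.

\begin{lemma}[Absence of locking]\label{lem:cure}
Let $\vec B$ and $\vec C$ be constant on each edge. If $p\ge3$, then $\cF_h^\varepsilon=\cF^\varepsilon$. If $p=2$ and each edge has $m\ge2$ equal elements, then
\[
(1-m^{-2})\,\cF^\varepsilon\le\cF_h^\varepsilon\le\cF^\varepsilon .
\]
\end{lemma}

\begin{proof}
On each edge the exact solution $U$ satisfies $(\vec B\vec\gamma)'=0$ and $(\vec C\vec r')'=-\varepsilon^{-2}\vec t\times\vec B\vec\gamma$. Thus $\vec\gamma$ is constant and $\vec r'=\vec\kappa_0+s\vec\kappa_1$, where $s$ is the signed distance from the midpoint. In particular $U$ is at most cubic, which is the familiar first claim.

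Let $\bar s$ be the elementwise mean of $s$ and $\mu\coloneqq(1-m^{-2})^{-1}$, so that $\mu\int_e s\bar s=\mu\int_e\bar s^2=\int_e s^2$. Starting from the values of $U$ at one end, define $\tilde U$ by $\tilde{\vec r}'=\vec\kappa_0+\mu\bar s\vec\kappa_1$ and $\tilde{\vec u}'=\vec\gamma-\vec t\times\tilde{\vec r}$. The function $\tilde{\vec r}'-\vec r'$ is orthogonal to $1$ and $s$, so $\tilde{\vec r}$ and $\vec r$ have the same end values and the same mean. Hence $\tilde U\in\vec V_h\times\vec V_h$, $\tr\tilde U=\tr U$, and $a_\varepsilon(\tilde U,\tilde U)\le\mu\,a_\varepsilon(U,U)$. Now $\ell\cdot\cF_h^\varepsilon\ell$ is the maximum of $2\ell\cdot\tr\Psi-a_\varepsilon(\Psi,\Psi)$ over the discrete space. This gives the upper bound, and $\Psi=\tilde U/\mu$ gives the lower bound.
\end{proof}

\subsection{Flat and generic networks}
A network is \emph{flat} if its nodes lie in $\R^2\times\{0\}$; its edges may cross. We then write $\vec u_i=(\bar{\vec u}_i,w_i)$ and $\vec r_i=(\bar{\vec r}_i,\vartheta_i)$, and put $\vec g_i\coloneqq J\bar{\vec r}_i$, where $J$ is the rotation by $\pi/2$. The constraints decouple, so $Z_p=\Zin p\oplus\Zout p$. Condition \eqref{eq:Z1} becomes
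\begin{equation}\label{eq:flat1}
\bar{\vec u}_j-\bar{\vec u}_i=\vartheta_iJ\vec d_e=\vartheta_jJ\vec d_e,\qquad w_j-w_i=\vec g_i\cdot\vec d_e=\vec g_j\cdot\vec d_e,
\end{equation}
and \eqref{eq:Z2} becomes
\begin{equation}\label{eq:flat2}
\bar{\vec u}_j-\bar{\vec u}_i=\tfrac12(\vartheta_i+\vartheta_j)J\vec d_e,\qquad w_j-w_i=\tfrac12(\vec g_i+\vec g_j)\cdot\vec d_e .
\end{equation}

\begin{assumption}[Generic positions]\label{ass:gen}
The node coordinates are algebraically independent over $\mathbb Q$. This refers to three coordinates per node for a spatial network and to two for a flat network.
\end{assumption}

The assumption holds for almost all positions. Ranks are maximal at generic positions, so the dimensions computed below are lower bounds for every spatial or flat geometry, respectively.

Our formulas involve \emph{colorings}, by which we mean surjections $c\colon\cN\to\{0,\dots,k(c)\}$ with $c=0$ on $\ND$. Adjacent nodes may have the same color. Let $e(c)$ be the number of edges whose ends have different colors. An edge between two clamped nodes imposes no constraint, so we may add or delete such edges freely.

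\subsection{Linear elements}
We use the molecular theorem \cite{JJ08,KT11}, which states the following. Place a rigid body at each node of a connected simple graph. Join adjacent bodies $i,j$ either in space, by a hinge along the line through $\vec x_i$ and $\vec x_j$, where the points are generic, or in the plane, by a pin at $L_i\cap L_j$, where the $L_i$ are generic lines. Put $q=6$ in the first case and $q=3$ in the second. Then the space of infinitesimal motions has dimension
\begin{equation}\label{eq:mol}
q+\max_{\mathcal Q}\big(q(|\mathcal Q|-1)-(q-1)e(\mathcal Q)\big),
\end{equation}
where $\mathcal Q$ ranges over the partitions of the nodes and $e(\mathcal Q)$ counts the edges between different classes.

\begin{theorem}[Modes of linear elements]\label{thm:lin}
Under Assumption~\ref{ass:gen}, a spatial network satisfies
\[
\dim Z_1=\max_c\big(6k(c)-5e(c)\big),
\]
and a flat network satisfies $\Zin1=\{0\}$ and $\dim\Zout1=\max_c(3k(c)-2e(c))$. In both cases, linear elements lock completely on every mesh if at least three edges leave each non-empty set of free nodes.
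\end{theorem}

\begin{proof}
Assign to node $i$ the rigid velocity field $\vec y\mapsto\vec u_i+\vec r_i\times(\vec y-\vec x_i)$. Condition \eqref{eq:Z1} says that the fields of $i$ and $j$ agree at $\vec x_i$ and at $\vec x_j$, which is the hinge condition.

In the flat case, \eqref{eq:flat1} makes $\vartheta$ constant, so $\Zin1=\{0\}$. It also says that the affine functions $w_i+\vec g_i\cdot(\vec y-\vec x_i)$ of adjacent nodes agree at $\vec x_i$ and $\vec x_j$. Their coefficient vectors thus differ by a multiple of $(1,\vec x_i)\times(1,\vec x_j)$. This is the pin condition, if we read the coefficient vectors as homogeneous centers of rotation and $(1,\vec x_i)$ as the coordinates of $L_i$.

To incorporate the supports, add generic clamped nodes until there are at least three, and join all clamped nodes pairwise. If $\nu\ge2$ classes of a partition meet $\ND$, at least $\frac32(\nu-1)$ edges of this clique run between them. Merging these classes therefore does not decrease the expression in \eqref{eq:mol}, and the maximum may be taken over colorings. For the clique alone, this shows that it moves as one body. Fixing that body removes $q$ dimensions, which proves the formulas. The last hypothesis gives $e(c)\ge\frac32k(c)$, so both maxima are zero.
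\end{proof}

\section{Quadratic elements}\label{sec:quad}

Throughout this section each edge is a single quadratic element. Condition \eqref{eq:Z2} says that the velocity fields of adjacent nodes agree at the midpoint of their edge. These pins are not generic, even if the nodes are. For example, an unclamped bipartite network has the motion $\vec u_i=0$, $\vec r_i=\pm\vec r$, however many edges it has.

\subsection{In-plane deformation}
For $\xi\in\R^{\cN}$ define the gradient $\nabla\xi\in\R^{\cE}$ by $(\nabla\xi)_{ij}\coloneqq\xi_j-\xi_i$. The orthogonal complement of the gradients is the space $\cC$ of \emph{circulations}. The circulations supported in $F\subset\cE$ form a space $\cC(F)$ of dimension $|F|-\rho(F)$, where $\rho(F)$ is the number of edges in a spanning forest of $F$. For a partition $\cP$ of $\cE$, the space $\cC_\cP\coloneqq\bigoplus_{F\in\cP}\cC(F)$ thus has codimension
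\[
b(\cP)\coloneqq\sum_{F\in\cP}\rho(F)-\rho(\cE)
\]
in $\cC$. Products of vectors in $\R^{\cE}$ are taken entrywise.

Let $x^1,x^2\in\R^{\cN}$ be the coordinates of a flat network. An in-plane motion of the unclamped truss satisfies $\bar{\vec u}_j-\bar{\vec u}_i=\omega_eJ\vec d_e$, where $\omega_e$ is the angular velocity of the bar $e$. The possible angular velocities form the space
\[
\Omega\coloneqq\{\omega\in\R^{\cE}:\ \omega\nabla x^1\text{ and }\omega\nabla x^2\text{ are gradients}\}.
\]

\subsubsection{Frameworks with coupled angular velocities}
The following lemma is the key step. Its proof counts parameters, a method that is applied to the slopes of plane graphs in \cite{Mar03}.

\begin{lemma}[Splitting of circulations]\label{lem:split}
Let the network be flat and generic, let $\omega\in\Omega$, and let $\cP$ be the partition of $\cE$ into level sets of $\omega$. If $f\in\cC$ and $\omega f\in\cC$, then $f\in\cC_\cP$.
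\end{lemma}

\begin{proof}
Like every subspace of $\R^{\cE}$, the space $\cC_\omega\coloneqq\{f\in\cC:\omega f\in\cC\}$ is spanned by its non-zero elements of minimal support. Let $f$ be such an element and $F$ its support, so that
\begin{equation}\label{eq:minimal}
\cC_\omega\cap\cC(F)=\R f.
\end{equation}
It suffices to show that $\omega$ is constant on $F$. Suppose that $\omega_{e_0}\ne\omega_{e_1}$ for some $e_0,e_1\in F$. Adding a constant to $\omega$, or multiplying it by a non-zero number, preserves both $\cC_\omega$ and the property $\omega\in\Omega$. We may therefore assume $\omega_{e_0}=0$, $\omega_{e_1}=1$, and $f_{e_0}=1$. Let $\beta\coloneqq\dim\cC(F)$, and let $\nu$ be the number of nodes incident to $F$.

Put $g\coloneqq\omega f$. The pair $(f,g)$ lies in the space $\cC(F)^2$, which has a rational basis, and satisfies
\[
f_{e_0}=1,\qquad g_{e_0}=0,\qquad g_{e_1}=f_{e_1}.
\]
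Since $f_{e_1}\neq0$, evaluation at $f$ and $g$ shows that the coordinates $e_0$ and $e_1$ are independent functionals on $\cC(F)$. The three equations are thus independent. Consequently, the field $\mathbb K$ generated by the entries of $f$ and $g$ has transcendence degree at most $2\beta-3$ over $\mathbb Q$. It contains $\omega_e=g_e/f_e$ for all $e\in F$.

Now consider the linear system
\[
\sum_{e\in F}z_e\,\omega_e(\nabla\xi)_e=0,\qquad\forall\,z\in\cC(F),
\]
for the values of $\xi$ at the $\nu$ nodes. It is defined over $\mathbb K$. The equation belonging to $z$ is trivial exactly when $\omega z\in\cC$, so the system has rank $\beta-1$ by \eqref{eq:minimal}. Both $x^1$ and $x^2$ solve it, because $\omega\in\Omega$. Each of them is thus a linear combination of $\nu-\beta+1$ vectors with entries in $\mathbb K$. The $2\nu$ coordinates of these nodes therefore lie in a field of transcendence degree at most
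\[
(2\beta-3)+2(\nu-\beta+1)=2\nu-1.
\]
This contradicts Assumption~\ref{ass:gen}.
\end{proof}

\begin{theorem}[Coupled angular velocities]\label{thm:gears}
Let the network be flat and generic, let $T=\R^q$, and let $\omega\colon T\to\R^{\cE}$ be a linear map with a rational matrix. For a partition $\cP$ of $\cE$, let $T_\cP$ be the space of all $\vartheta\in T$ such that $\omega(\vartheta)$ is constant on each class. Then $R\coloneqq\{\vartheta\in T:\omega(\vartheta)\in\Omega\}$ satisfies
\[
\dim R=\max_\cP\big(\dim T_\cP-2b(\cP)\big).
\]
\end{theorem}

\begin{proof}
Fix $\cP$. For arbitrary node coordinates $\xi=(\xi^1,\xi^2)$, define a bilinear form on $T_\cP\times\cC^2$ by
\[
\Phi_\xi(\vartheta,f)\coloneqq\sum_{\alpha=1}^2\sum_{e\in\cE}f^\alpha_e\,\omega_e(\vartheta)\,(\nabla\xi^\alpha)_e .
\]
The left kernel of $\Phi_x$ is $R\cap T_\cP$, and its right kernel $S$ contains $\cC_\cP^2$. Hence
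\begin{equation}\label{eq:rank}
\dim(R\cap T_\cP)=\dim T_\cP-(2\dim\cC-\dim S)\ge\dim T_\cP-2b(\cP),
\end{equation}
which proves the lower bound.

For equality, choose $\vartheta^*\in R$ outside those subspaces $\{\vartheta\in R:\omega_e(\vartheta)=\omega_{e'}(\vartheta)\}$ that are proper. Let $\cP$ consist of the level sets of $\omega^*\coloneqq\omega(\vartheta^*)$. Then $R\subset T_\cP$, and by \eqref{eq:rank} it remains to show that $S\subset\cC_\cP^2$.

We use a classical observation on matrices of maximal rank \cite{Fla62}. In rational bases, the entries of $\Phi_\xi$ are rational linear forms in $\xi$, so its rank is maximal at $\xi=x$. Let $f\in S$ and suppose that $\Phi_\xi(\vartheta^*,f)\ne0$ for some $\xi$. Take a largest non-singular block of $\Phi_x$, with determinant $\Delta$, and border it by $\vartheta^*$ and $f$. The corresponding determinant of $\Phi_{x+s\xi}$ is $s\,\Delta\,\Phi_\xi(\vartheta^*,f)+O(s^2)$, which contradicts maximality. Thus $\Phi_\xi(\vartheta^*,f)=0$ for all $\xi$, which means that $\omega^*f^1$ and $\omega^*f^2$ are circulations. Lemma~\ref{lem:split} gives $f\in\cC_\cP^2$.
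\end{proof}

\begin{remark}[Unconstrained bars]
If $T=\R^{\cE}$ and $\omega$ is the identity, then $\dim T_\cP=|\cP|$. The theorem then says that the rigidity matrix has rank $\min_\cP\sum_{F\in\cP}(2\rho(F)-1)$. This is the formula of \cite{LY82}, which the proof does not use.
\end{remark}

\subsubsection{Surviving modes}
Join all clamped nodes pairwise. For a coloring $c$, let $\cE_{\alpha\beta}$ be the set of edges whose ends have colors $\alpha$ and $\beta$, and put
\[
b(c)\coloneqq\sum_{\alpha\le\beta}\rho(\cE_{\alpha\beta})-(|\cN|-1).
\]
This is the number of independent cycles, modulo the cycles that have one color or alternate between two colors.

\begin{theorem}[In-plane modes of quadratic elements]\label{thm:in}
For every flat network satisfying Assumption~\ref{ass:gen},
\[
\dim\Zin2=\max_c\big(k(c)-2b(c)\big).
\]
This number can be computed from $\cG$ and $\ND$ in deterministic polynomial time.
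\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:gears} with $T=\R^{\NF}$ and $\omega_{ij}(\vartheta)=\frac12(\vartheta_i+\vartheta_j)$, where $\vartheta=0$ on $\ND$. By \eqref{eq:flat2}, each $\vartheta\in R$ determines $\bar{\vec u}$ up to a constant, and $\bar{\vec u}$ is constant on the clique $\ND$. Hence $\Zin2\cong R$.

Given a coloring $c$, let $T_c\subset T$ be the space of functions that are constant on each color. It has dimension $k(c)$. The partition $\cP$ into the non-empty sets $\cE_{\alpha\beta}$ satisfies $T_c\subset T_\cP$ and $b(\cP)=b(c)$. This proves the lower bound.

Conversely, let $\cP$ be optimal. We may assume that its classes are connected, since splitting a class into components preserves $b(\cP)$ and can only enlarge $T_\cP$. Then $T_\cP$ is defined by the equations $\vartheta_i=\vartheta_l$ for all pairs of edges $ij$, $jl$ in a common class. Hence $T_\cP=T_c$ for some coloring $c$, and each class lies in a single $\cE_{\alpha\beta}$. Since $\rho$ is subadditive, $b(c)\le b(\cP)$. This proves the upper bound.

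For the last claim, view $\Phi_\xi$ as a matrix $M(\xi)\colon T\to(\cC^2)^*$ of rational linear forms. Its non-commutative rank is
\[
\min_{T'\subset T}\Big(\dim T-\dim T'+\dim\sum_\xi M(\xi)T'\Big),
\]
where $T'$ ranges over subspaces. This number is at least the rank of $M(x)$, and it is computable in deterministic polynomial time \cite{IQS18}. Each $M(\xi)$ maps $T_\cP$ into the annihilator of $\cC_\cP^2$, which has dimension $2b(\cP)$. Taking $T'=T_\cP$ for an optimal $\cP$ shows that both ranks equal $n-\dim R$.
\end{proof}

Giving each free node its own color reproduces the usual count of three unknowns per free node and two constraints per edge with a free end. The theorem shows that every additional mode is accounted for by rigid parts and by parts that turn like a gear train.

\begin{corollary}[Connectivity threshold]\label{cor:four}
Let the network be flat, generic, and $4$-connected, with at least two clamped nodes. Then $\Zin2=\{0\}$.
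\end{corollary}

\begin{proof}
Let $c$ be a coloring with $k\coloneqq k(c)\ge1$. Call the connected components of the edge sets $\cE_{\alpha\beta}$ \emph{clusters}. If there are $t$ clusters and node $i$ lies in $m_i$ of them, then
\[
b(c)=\sum_i(m_i-1)-t+1.
\]
If one cluster contains all nodes, then $k=1$ and this cluster is $\cE_{01}$. An edge between two clamped nodes lies in another cluster, so $b(c)\ge1$ and $k-2b(c)<0$.

Otherwise, call $i$ a \emph{joint} if $m_i\ge2$, and give it $2(m_i-1)$ tokens. It passes one to each of its clusters and keeps $m_i-2$. We show that the tokens suffice to pay two for each cluster and one for each color.

A cluster with at least four joints pays for itself and for its at most two colors. In any other cluster all nodes are joints, since otherwise its joints would separate the graph. Such a cluster has two or three nodes and pays for itself, with one spare token if it has three.

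For each color not yet paid for, choose a node $i$ of that color. It has degree at least four, and each of its clusters contains at most two of its edges. If $m_i\ge3$, then $i$ pays. If $m_i=2$, then $i$ has degree two in a cluster with three nodes, and the spare token of that cluster pays. No spare token is used twice, because the cluster is either a path with center $i$ or a triangle of one color.

Thus $2t+k+1\le2\sum_i(m_i-1)=2b(c)+2t-2$, and again $k-2b(c)<0$.
\end{proof}

There are $5$-connected graphs whose generic trusses in the plane have mechanisms \cite{LY82}. If we clamp two adjacent nodes of such a network, the error \eqref{eq:err} therefore tends to one for suitable in-plane nodal forces.

\subsection{Out-of-plane deformation}
Encode $(w_i,\vec g_i)$ by the affine function $\lambda_i(\vec y)\coloneqq w_i+\frac12\vec g_i\cdot(\vec y-\vec x_i)$. The second equation in \eqref{eq:flat2} becomes
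\begin{equation}\label{eq:hyper}
\lambda_i(\vec x_j)=\lambda_j(\vec x_i),\qquad ij\in\cE,
\end{equation}
with $\lambda_i=0$ on $\ND$. Without supports, this system defines the $3$-hyperconnectivity matroid of \cite{Kal85}. A \emph{disc graph} is a simple graph that can be drawn without crossings in a closed disc, with the clamped nodes on the boundary circle and everything else inside. The drawing need not use the positions $\vec x_i$.

The next proof contracts an edge, as in the vertex splitting arguments of \cite{Whi96,Nev07}. The reduction along tight sets is modeled on \cite{CKP17}.

\begin{lemma}[Independence in a disc]\label{lem:disc}
Consider a disc graph, possibly disconnected, with no edge between clamped nodes. For $X\subset\NF$, let $\delta(X)$ be $3|X|$ minus the number of edges with both ends in $X\cup\ND$. If $\delta(X)\ge0$ for all $X$, then the equations \eqref{eq:hyper} are linearly independent for generic positions.
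\end{lemma}

\begin{proof}
We may add isolated clamped nodes, so we consider only graphs with $d\coloneqq|\ND|\ge3$. Choose a counterexample with $n$ minimal, then $|\cE|\le3n$ maximal, and then $d$ minimal. Its free nodes induce a connected graph, since otherwise the system decouples. Add the $d$ arcs of the circle as edges, without equations, to obtain a plane graph $H$. Let $H_X$ be its subgraph induced by $X\cup\ND$.

\emph{Step 1: If $\delta(X)\le1$, then $H_X$ is $2$-connected.}
Otherwise some non-empty $Y\subset X$ has at most one neighbor in the rest of $H_X$. By planarity, at most $3|Y|-2$ edges of $H_X$ meet $Y$. This gives $\delta(X\setminus Y)\le\delta(X)-2<0$.

\emph{Step 2: $\delta(X)\ge1$ for $\emptyset\ne X\subsetneq\NF$.}
Suppose that $\delta(X)=0$. The equations of $H_X$ involve only unknowns at $X$, and they are independent by minimality of $n$. The other edges lie in the inner faces of $H_X$, which are bounded by cycles by Step~1. If we clamp its bounding nodes, each face contains a disc graph with fewer than $n$ free nodes. This graph satisfies the hypothesis, since its count for a set $Y$ is $\delta(X\cup Y)-\delta(X)\ge0$. The full system is thus block triangular with independent rows in each diagonal block, a contradiction.

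\emph{Step 3: $\delta(\NF)=0$.}
The inner face at any arc has a free node on its boundary. If $\delta(\NF)\ge1$, we join this node to a new clamped node on the arc. By Step~2, this gives a counterexample with more edges. Hence $|\cE|=3n$, and $H$ is $2$-connected. It has $2n+1$ inner faces, of total length $6n+d$. At most $d-3$ of them are therefore not triangles.

Moreover, every triangle of $H$ with a free node bounds a face. Indeed, if it enclosed a set $Y\ne\emptyset$ of nodes, at most $3|Y|$ edges would meet $Y$. Then $\delta(\NF\setminus Y)\le0$, contrary to Step~2.

\emph{Step 4: At some clamped node $v$, all inner faces are triangles.}
This is clear for $d=3$, so let $d\ge4$. Consecutive clamped nodes have a common free neighbor. Otherwise we could identify them, which keeps the graph simple, preserves $\delta$, and specializes the dependent system; this contradicts the minimality of $d$. By Step~3, each arc thus lies on a triangular face.

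Suppose that an inner face has two clamped nodes. A curve joining them through the face cuts the disc into two parts. One part has no free node, because the free nodes induce a connected graph. The face therefore has an arc on its boundary and is a triangle. So the non-triangular faces meet at most $d-3$ clamped nodes, and $v$ exists.

\emph{Step 5: Contraction.}
Let $vy$ be an arc and $vyu$ its triangular face, so that $u$ is free. Let $uvz$ be the other face at $uv$. By Step~3, $y$ and $z$ are the only common neighbors of $u$ and $v$ in $H$. Delete $uy$ and $uz$, and contract $uv$ into the clamped node $v$. The resulting disc graph $\cG'$ has $3(n-1)$ edges. For a set $X\ni u$, its count at $X\setminus\{u\}$ is $\delta(X)$ if $z\in X\cup\ND$, and $\delta(X)-1$ otherwise. This is non-negative by Step~2. In particular, $X=\{u\}$ shows that no edge of $\cG'$ joins two clamped nodes. By minimality of $n$, the system of $\cG'$ has only the trivial solution.

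Return to the original graph, and place $\vec x_u$ at $\vec x_v$. The edges $uv$, $uy$, and $uz$ give $\lambda_u(\vec x_v)=\lambda_u(\vec x_y)=0$ and $\lambda_u(\vec x_z)=\lambda_z(\vec x_v)$. The last value is zero, since $z$ is clamped or adjacent to $v$. Hence $\lambda_u=0$, and the remaining equations are those of $\cG'$. The square system is thus non-singular at these positions, and hence at generic ones. This is a contradiction.
\end{proof}

\begin{theorem}[Out-of-plane modes of quadratic elements]\label{thm:out}
Let the network be flat and generic, and let $\cG$ be a disc graph. If $\iota(X)$ denotes the number of edges with at least one end in $X$, then
\[
\dim\Zout2=\max_{X\subset\NF}\big(3|X|-\iota(X)\big).
\]
\end{theorem}

\begin{proof}
Denote the maximum by $M$. A mode supported in $X$ has $3|X|$ unknowns and is subject to $\iota(X)$ equations, so $\dim\Zout2\ge M$. Next, take three copies of each free node and match copies to incident edges. By the deficiency form of Hall's theorem, there is a matching of size $3n-M$. The matched edges satisfy the hypothesis of Lemma~\ref{lem:disc}, so \eqref{eq:hyper} has rank at least $3n-M$.
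\end{proof}

\begin{remark}[Spatial networks]\label{rem:space}
We have no formula for $\dim Z_2$ in space. This problem contains the bar framework problem of \cite{Gra26,Alg26}. To see this, replace each edge $e=ij$ of a graph by three paths of length two through new generic free nodes. For a middle node at $\vec y$, the two conditions \eqref{eq:Z2} can be solved for its six unknowns, with one free parameter, if and only if
\[
(\vec u_j-\vec u_i)\cdot\vec d_e+\tfrac12\big((\vec r_j-\vec r_i)\times(\vec y-\vec x_i)\big)\cdot\vec d_e=0.
\]
This holds at three generic points $\vec y$ exactly when $(\vec u_j-\vec u_i)\cdot\vec d_e=0$ and $(\vec r_j-\vec r_i)\times\vec d_e=0$. Apart from three modes per original edge, $Z_2$ is thus the direct sum of the truss mechanisms and the parallel redrawings \cite{Whi96} of the original graph.
\end{remark}

\section{Examples}\label{sec:ex}

We treat three structures by exact calculation. The first two do not rely on Assumption~\ref{ass:gen}.

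\subsection{Expanded metal}
Consider a union of cells of a parallelogram lattice, connected through common edges, with at least two clamped nodes. A lattice of this type is discretized with linear elements in \cite[Sec.~5]{GHMRS}. We claim that $Z_1=\{0\}$ and $\Zin2=\{0\}$.

For linear elements only $\Zout1$ needs an argument. On each cell, let $\varphi$ be the interpolant of $w$ that is bilinear in the lattice coordinates. By \eqref{eq:flat1}, its gradient at each corner $i$ is $\vec g_i$. A bilinear function is determined by its values and gradients at two distinct points. All cells therefore have the same $\varphi$, and the supports force $\varphi=0$.

For quadratic elements, opposite sides of a parallelogram have the same angular velocity. The sum of $\omega_{ij}=\frac12(\vartheta_i+\vartheta_j)$ over either pair of opposite sides is half the sum of $\vartheta$ over the corners. Hence $\omega$ is constant on each cell, and so on the whole mesh. The displacement is then a rigid motion, which vanishes because of the supports. Thus $\vartheta_i=-\vartheta_j$ on each edge, and $\vartheta=0$. In particular, every scissor motion of the lattice is lost. This does not conflict with the convergence shown in \cite{GHMRS}, where the thickness is fixed and $h\to0$.

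\subsection{A triangular mast}
Stack $m+1$ vertical translates of a horizontal triangle, join corresponding corners of consecutive triangles by columns, and clamp the lowest triangle. There are $3m$ free nodes and $6m$ edges with a free end, so the truss has at least $3m$ independent mechanisms. Nevertheless, $Z_2=\{0\}$.

Suppose that one triangle is at rest, and consider the next, at height $L$ above it. The columns give the horizontal displacements $\vec u_i=\frac L2\,\vec r_i\times(0,0,1)$. Write $\vec r_i=(\bar{\vec r}_i,\vartheta_i)$. On a horizontal edge, the vertical and horizontal components of \eqref{eq:Z2} give
\[
\bar{\vec r}_i+\bar{\vec r}_j\parallel\vec d_e,\qquad L(\bar{\vec r}_j-\bar{\vec r}_i)=-(\vartheta_i+\vartheta_j)\,\vec d_e .
\]
Each $\bar{\vec r}_i$ is thus parallel to two sides of the triangle, and so vanishes. Then $\vartheta_i+\vartheta_j=0$ on all three sides, so $\vartheta=0$. By induction, one quadratic element per edge locks the mast completely.

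\subsection{Sharpness of the connectivity threshold}
Take a $3$-connected cubic graph with $m+1$ vertices. Replace one vertex by a clamped triangle and each other vertex by a copy of $K_{2,3}$. In each case, attach the three old edges to the three nodes of degree two. The result is cubic and $3$-connected. For a flat placement, it has three more in-plane constraints than unknowns, so counting suggests complete locking.

Now give the two sides of each $K_{2,3}$ two new colors. Then $k(c)=2m$ and
\[
b(c)=2+4m+\tfrac32(m+1)-(5m+2)=\tfrac12(m+3).
\]
Theorem~\ref{thm:in} yields $\dim\Zin2\ge m-3=n/5-3$. Corollary~\ref{cor:four} therefore fails for $3$-connected networks.

\section{Conclusions and future work}\label{sec:concl}

The modes that an equal-order discretization retains in the slender limit are the motions of a linkage determined by the element. For generic positions we counted them for linear elements, and for one quadratic element per edge on flat networks, assuming a disc graph in the out-of-plane problem. Quadratic elements can lock completely on simple structures. For edgewise constant coefficients and nodal loads, one bisection of the edges recovers at least three quarters of the exact flexibility, on every network and for every thickness.

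The main open case is that of quadratic elements in space; by Remark~\ref{rem:space}, a solution has to incorporate three-dimensional rigidity. The out-of-plane problem for graphs that are not disc graphs also remains open. For networks of long straight fibers, whose nodes are collinear by construction, our formulas give only lower bounds.

\begin{thebibliography}{99}

\bibitem{Arn81} D.~N.~Arnold, Discretization by finite elements of a model parameter dependent problem, \emph{Numer. Math.} 37 (1981), 405--421.

\bibitem{BS92} I.~Babu\v ska and M.~Suri, On locking and robustness in the finite element method, \emph{SIAM J. Numer. Anal.} 29 (1992), 1261--1293.

\bibitem{Cha97} D.~Chapelle, A locking-free approximation of curved rods by straight beam elements, \emph{Numer. Math.} 77 (1997), 299--322.

\bibitem{CKP17} J.~Cruickshank, D.~Kitson, and S.~C.~Power, The generic rigidity of triangulated spheres with blocks and holes, \emph{J. Combin. Theory Ser. B} 122 (2017), 550--577.

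\bibitem{DAF01} V.~S.~Deshpande, M.~F.~Ashby, and N.~A.~Fleck, Foam topology: bending versus stretching dominated architectures, \emph{Acta Mater.} 49 (2001), 1035--1040.

\bibitem{DGN24} S.~Dewar, G.~Grasegger, A.~Nixon, Z.~Rosen, W.~Sims, M.~Sitharam, and D.~Urizar, Angular constraints on planar frameworks, arXiv:2403.16145, 2024.

\bibitem{Fla62} H.~Flanders, On spaces of linear transformations with bounded rank, \emph{J. London Math. Soc.} 37 (1962), 10--16.

\bibitem{GHMRS} M.~G\"ortz, M.~Hauck, A.~M{\aa}lqvist, A.~Rupp, and L.~Swoboda, Numerical simulation of beam network models, arXiv:2512.12062, 2025.

\bibitem{HMR} M.~Hauck, A.~M{\aa}lqvist, and A.~Rupp, Arbitrary order approximations at constant cost for Timoshenko beam network models, arXiv:2407.14388, 2024.

\bibitem{HQFS16} S.~Henkes, D.~A.~Quint, Y.~Fily, and J.~M.~Schwarz, Rigid cluster decomposition reveals criticality in frictional jamming, \emph{Phys. Rev. Lett.} 116 (2016), 028301.

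\bibitem{IQS18} G.~Ivanyos, Y.~Qiao, and K.~V.~Subrahmanyam, Constructive non-commutative rank computation is in deterministic polynomial time, \emph{Comput. Complexity} 27 (2018), 561--593.

\bibitem{JJ08} B.~Jackson and T.~Jord\'an, Pin-collinear body-and-pin frameworks and the molecular conjecture, \emph{Discrete Comput. Geom.} 40 (2008), 258--278.

\bibitem{JO16} B.~Jackson and J.~C.~Owen, A characterisation of the generic rigidity of 2-dimensional point--line frameworks, \emph{J. Combin. Theory Ser. B} 119 (2016), 96--121.

\bibitem{Kal85} G.~Kalai, Hyperconnectivity of graphs, \emph{Graphs Combin.} 1 (1985), 65--79.

\bibitem{KT11} N.~Katoh and S.~Tanigawa, A proof of the molecular conjecture, \emph{Discrete Comput. Geom.} 45 (2011), 647--700.

\bibitem{Li90} L.~Li, Discretization of the Timoshenko beam problem by the $p$ and the $h$-$p$ versions of the finite element method, \emph{Numer. Math.} 57 (1990), 413--420.

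\bibitem{LY82} L.~Lov\'asz and Y.~Yemini, On generic rigidity in the plane, \emph{SIAM J. Algebraic Discrete Methods} 3 (1982), 91--98.

\bibitem{MH78} D.~S.~Malkus and T.~J.~R.~Hughes, Mixed finite element methods---reduced and selective integration techniques: a unification of concepts, \emph{Comput. Methods Appl. Mech. Engrg.} 15 (1978), 63--81.

\bibitem{Mar03} J.~L.~Martin, Geometry of graph varieties, \emph{Trans. Amer. Math. Soc.} 355 (2003), 4151--4169.

\bibitem{Nev07} E.~Nevo, On embeddability and stresses of graphs, \emph{Combinatorica} 27 (2007), 465--472.

\bibitem{Whi96} W.~Whiteley, Some matroids from discrete applied geometry, in \emph{Matroid Theory}, Contemp. Math. 197, Amer. Math. Soc., 1996, 171--311.

\bibitem{Gra26} \emph{A proof of Graver's maximality conjecture}, preprint, arXiv:2612.32313, 2026.

\bibitem{Alg26} \emph{A deterministic polynomial time algorithm for generic rigidity in 3 dimensions}, preprint, arXiv:2612.38174, 2026.

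\end{thebibliography}

\end{document}
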